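# Near-Optimal Resource Optimization for Split Federated Learning without Synchronization Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split federated learning (SFL) requires joint decisions on model splitting, GPU frequencies, transmit powers, server association, and the use of shared channels and servers. Existing $(1+\epsilon)$-guarantees rely on synchronization barriers, which remove the scheduling problem. Without barriers the problem is strongly NP-hard, and the best known guarantee is a 5-approximation for one round with fixed cut layers. We give an efficient polynomial-time approximation scheme for the joint barrier-free problem, with any number of clients, rounds, and servers of boundedly many types. For every feasible deadline $T$, it attains latency $(1+\epsilon)T$ using no more energy than is needed to meet $T$. The key step shows that a barrier every $K$ rounds costs only a factor $1+\epsilon$, where $K$ is independent of the number of clients and of their speeds. A special case gives an approximation scheme for the two-machine flow shop with arbitrary time lags, improving on the ratio $11/6$. For arbitrarily heterogeneous servers, we reduce the ratio 5 to 2.

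## I. Introduction

In SFL, each client trains part of a neural network and offloads the remaining layers to an edge server [2]. Every round therefore alternates between the client's own hardware and resources shared with other clients. Latency and energy depend on where the model is cut, how fast each stage runs, and the order in which clients are served.

Wei and Chen [1] recently gave an exact algorithm for choosing cut layers and a $(1+\epsilon)$-approximation for choosing cut layers, frequencies, and powers together. Their clients have dedicated links to a single server. The server starts after the last upload, and gradients are returned after all server work is done. These barriers reduce the coupling among clients to two scalars.

The barriers also waste time. Suppose that each of $N$ clients computes locally for one time unit per round and then needs the server for $1/N$ units. With barriers, $I$ rounds take $2I$ units. Staggering the clients takes at most $1+I(1+1/N)$ units, with the same energy.

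Removing the barriers raises two difficulties. First, even one round becomes a strongly NP-hard scheduling problem, for which the best known ratio is 5 [4]. Second, overlapping rounds give each client an unboundedly long chain of stages. For general chains, approximation schemes are ruled out under a standard complexity assumption [9]. This leads to two questions.

- **Q1:** Can splitting, resource control, server association, and scheduling be optimized together to any desired accuracy in polynomial time?
- **Q2:** How many rounds must be allowed to overlap in a near-optimal schedule?

Our contributions are as follows.

- We answer Q1 affirmatively when the numbers of server types, shared resources per server, and stages per round are bounded (Theorem 3). The scheme approximates the whole energy–latency Pareto frontier. Known hardness results show that none of the three bounds can be dropped.
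- We answer Q2 by showing that a constant number of rounds suffices, uniformly over all client populations (Theorem 2).
- We obtain approximation schemes for classical shop problems with arbitrary time lags (Corollary 1).
- With unboundedly many server types, we give a 2-approximation for the problem of [4], even when cut layers and energy are included (Theorem 4).

Section II reviews related work, and Sections III and IV present the model and the problem. Section V treats one round, Section VI any number of rounds, and Section VII arbitrarily heterogeneous servers. Section VIII concludes.

## II. Related Work

**Resource management in SFL.** The algorithms of [1] minimize a weighted sum of energy and latency under barriers. As noted there, weighted sums can miss Pareto-efficient points. Zhao et al. [5] study online cut-layer control. Tirana et al. [3] formulate barrier-free assignment and scheduling for one batch and give heuristics. Ganian, Mc Inerney, and Tsigkari [4] prove the ratio 5 when each server has a limit on its number of clients. Both [3] and [4] fix the cut layers and do not optimize energy.

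**Shop scheduling.** Approximation schemes are known for flow shops and job shops with boundedly many machines and operations per job [6], [7], also with controllable processing times [8]. They do not allow time lags between operations, which is how client-side computation appears to a server.

For the two-machine flow shop with minimum time lags, Dell'Amico [10] obtained ratio 2 and Karuno and Nagamochi [11] obtained $11/6$. Ageev [12] obtained $3/2$ when the two operations of each job have equal length. The scheme of Zhang and van de Velde [13] requires a bounded ratio between the largest lag and the smallest positive operation. To our knowledge, no scheme was known for arbitrary lags.

**Techniques used here.** We use random delays [17], [18], the removal of a range of medium job sizes [19], [7], vector scheduling methods [20], [21], iterative relaxation [22], and the rounding of Shmoys and Tardos [23]. The new ingredients are a smoothing argument that respects both lags and non-preemptive stages, and the resampling argument behind Theorem 2.

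## III. System Model

| Notation | Description |
|---|---|
| $N$, $I$ | Number of clients, and of rounds between aggregations |
| $\kappa$ | Number of site types |
| $M$, $J$ | Bounds on shared resources per site and stages per round |
| $s_o$ | Duration of stage $o$ |
| $P_i$ | Total duration of one round of client $i$ |
| $\mathbf w_i$, $w_i$ | Its work per round on each shared resource, and their sum |

### A. SFL Architecture

A *site* has at most $M$ shared resources, such as an uplink channel, a GPU, and a downlink channel. A resource serves one client at a time. It is *preemptive* if service can be interrupted and resumed, and *non-preemptive* otherwise.

Sites come in $\kappa$ types. A type specifies its resources, its number of sites, and a limit on the number of clients per site. We may assume that the last two numbers are at most $N$. Any fixed network of servers and channels, including a multi-hop one, can be regarded as one site.

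### B. Stages of SFL

Each client selects a *configuration* from a finite list and keeps it for all $I$ rounds. A configuration specifies a site type and a sequence of at most $J$ stages forming one round. Each stage has a positive rational duration. It is either *shared*, requiring a given resource of the site, or *private*, requiring none. Stages of zero duration are omitted.

In standard SFL, $J=5$: client forward pass, upload, server computation, download, and client backward pass. A configuration then consists of a site type, a cut layer, and frequency and power levels. A transmission is private on a dedicated link and shared on a time-division channel.

### C. Latency and Energy

A *solution* gives each client a configuration and a site of the corresponding type, within the client limits. It also schedules each client's $I$ rounds, with the stages in order and without overlap. Waiting is allowed. The *latency* is the time at which the last client finishes.

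Each configuration has a nonnegative rational energy cost, covering all $I$ rounds. The energy of a solution is the sum of these costs.

If the server keeps one sub-model per client between aggregations [2], [4], the schedule does not affect the learning updates. A shared sub-model updated once per round corresponds to $I=1$. Every schedule permitted by the protocol of [1] is permitted here.

Continuous controls are covered by discretization. In [1], each stage duration ranges over an interval, and its energy is nonincreasing in the duration. Rounding durations up to a geometric grid of ratio $1+\epsilon$ does not increase energy and increases latency by at most that factor. For fixed $J$, the resulting lists have polynomial size.

## IV. Problem Formulation

Given a deadline $T$, we consider

$$\textbf{P1}:\qquad E^*(T)=\min\{\text{energy of a solution with latency at most }T\}.$$

A *$\rho$-approximation* returns a solution with latency at most $\rho T$ and energy at most $E^*(T)$ whenever **P1** is feasible.

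This guarantee covers the usual objectives. For fixed configurations and sites, the optimal latency lies between $D=\max_i IP_i$ and $ND$. We can therefore try the polynomially many deadlines $(1+\epsilon)^jD$, for all possible $D$ and $0\le j\le\lceil\log_{1+\epsilon}N\rceil$. For every Pareto-efficient pair $(E,T)$, one output has energy at most $E$ and latency at most $\rho(1+\epsilon)T$. In particular, we approximate both the minimum latency and the objective $E+\lambda T$ of [1].

Call a schedule *greedy* if private stages start immediately and no resource idles while a client waits for it. A client then waits only while another is served, so

$$\text{completion time}\le\text{own total duration}+\text{shared work of the other clients at the site}.\tag{1}$$

### A. Problem Transformation

We introduce two relaxations of a schedule at one site: drafts, over which the algorithm searches, and plans, which are used only in proofs. For now, each client has an arbitrary chain of stages.

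Divide a time interval, the *horizon*, into *cells* of length $h$. A **draft** gives each shared stage a nonempty *block* of consecutive cells and distributes its duration over them as nonnegative loads. It must satisfy two conditions.

- **(D1)** A client's blocks are disjoint and appear in chain order. Each gap they leave in the horizon, including at its ends, is long enough for the private stages that belong there.
- **(D2)** On a non-preemptive resource, a block of more than one cell shares no cell with another block.

The *overload* of a draft is $\sum(\text{load}-h)^+$, summed over resources and cells.

**Lemma 1 (Stretching).** *A draft can be converted efficiently into a schedule whose length is at most the horizon plus the overload.*

*Proof.* Lengthen each cell to the largest resource load in it, if this exceeds $h$. Within a cell, each resource serves its loads one after another. A client has at most one load per cell, and its private stages still fit in the gaps. A stage with a one-cell block is not interrupted. A non-preemptive stage with a longer block has its resource to itself for at least its duration, so it can run continuously from the start of the block. ∎

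### B. Choice of Scale

Fix $\delta\le1/8$ with $1/\delta$ an integer, and let $G=(2/\delta)^M$. Constants in $O(\cdot)$ depend only on $M$ and $J$. A *scale* $\sigma$ determines

$$H=\frac\sigma\delta,\qquad \mu=\frac{J}{\delta^3\sigma},\qquad h=\frac{\sigma}{3\mu},\qquad \beta=\delta^2h.\tag{2}$$

We use $1/\delta$ scales, defined by $\sigma_1=\delta^2/G$ and $\sigma_{q+1}=\delta^2\beta_q$. At each of them, $1/\sigma$ is an integer and $H\le\delta$.

**Lemma 2 (Good Scale).** *If $\sum_iw_i\le M$, then one of these scales satisfies*

$$\sum_{i:\,w_i>\beta}\min\{w_i,JH\}\le2JM\delta.\tag{3}$$

*Proof.* The intervals $(\beta_q,\sigma_q/\delta^2]$ are disjoint. For one of them, the values $w_i$ lying in it sum to at most $\delta M$. Every larger $w_i$ satisfies $JH\le J\delta w_i$. ∎

### C. From Plans to Drafts

Fix a scale and a positive integer $\Theta$. Divide $[0,\Theta]$ into *slots* of length $\sigma$. A shared stage is *long* if $s_o>5H$, and *short* otherwise.

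A **plan** gives each client a nondecreasing, piecewise linear, 1-Lipschitz progress function on $[0,\Theta]$, going from 0 to the total duration of its chain. Let $g_o(t)\in[0,1]$ be the rate at which shared stage $o$ is processed. Let $[a_o,b_o]$ be the smallest interval outside which $g_o$ vanishes.

Several clients may use a resource at once in a plan. The only restriction is the following rule for each non-preemptive resource.

- **(C)** Every long stage $o$ on the resource *claims* slots covering $[a_o+\sigma,b_o-\sigma]$. No slot is claimed twice, and no short stage on the resource is processed in a claimed slot.

The *slot overload* is $\Omega=\sum(\text{load}-\sigma)^+$, summed over resources and slots. A schedule is a plan with $\Omega=0$, in which each long non-preemptive stage claims the slots that it fills.

A client is *light* if all its shared stages have duration at most $\beta$. The *penalty* is $\Pi=\sum_o\min\{s_o,H\}$, summed over the shared stages of clients that are not light.

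**Lemma 3 (Smoothing).** *If each client in a plan has at most $\mu$ stages, there is a draft with horizon $\Theta+2H$ and overload at most*

$$2\Omega+12\Pi+6\delta M\Theta.$$

*Proof.* *1) Placement.* Give each light client a delay $\xi_i$ uniform in $[0,H]$, and set $\xi_i=0$ for the others. For each short stage, draw a time $t_o$ with density $g_o/s_o$. All draws are independent.

If the $k$-th stage $o$ of client $i$ is short, place it in the cell containing $t_o+\xi_i+2kh$. Since $(2\mu+1)h\le\sigma$, this cell lies in $[t_o,t_o+\xi_i+\sigma]$. Give a long stage all cells contained in $[a_o+2H,b_o-2H]$. This block is nonempty because $b_o-a_o>5H$.

For two short stages of a client, the offsets $2kh$ differ by at least $2h$. The gap between their cells is therefore at least the gap between their times $t_o$. A client with a long stage has $\xi_i=0$, and the margin $2H$ covers the displacement of a preceding short stage. Together with the extended horizon, this gives (D1).

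On a non-preemptive resource, the blocks of long stages lie in disjoint sets of claimed slots. If $o$ is long and $o'$ is short, then (C) gives, almost surely, $t_{o'}\le a_o+\sigma$ or $t_{o'}\ge b_o-\sigma$. The cell of $o'$ thus ends by $a_o+2H$ or starts after $b_o-2H$. This gives (D2).

*2) Reference loads.* Let $\bar g_o$ be $g_o$ averaged within each slot, and let $\varphi$ be the uniform density on $[0,H]$. For a cell $z$, set $m_o(z)=\int_z\varphi*\bar g_o$. These numbers sum to $s_o$. Jensen's inequality gives

$$\sum_{r,z}\Big(\sum_{o\text{ on }r}m_o(z)-h\Big)^+\le\sum_r\int\Big(\sum_{o\text{ on }r}\bar g_o-1\Big)^+=\Omega.$$

We compare each stage's loads with $m_o$ in $\ell_1$ distance.

- For a long stage, use the loads $m_o$ inside its block and add the remainder to its first cell. The function $\varphi*\bar g_o$ is at most 1 and is supported in $[a_o-\sigma,b_o+\sigma+H]$. The remainder is thus at most $5H+2\sigma+2h\le6H$, and the distance is at most $12H$.
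- For a short stage of a client that is not light, the distance is at most $2s_o\le10\min\{s_o,H\}$.
- For a stage of a light client, $m_o/s_o$ is the distribution of the cell containing $t'_o+\xi_i$, where $t'_o$ is uniform in the slot of $t_o$. We have $|t_o+2kh-t'_o|\le2\sigma$. Two translates of $\varphi$ at this distance differ by at most $4\delta$ in $L^1$. Hence the *expected* loads are within $4\delta s_o$ of $m_o$.

*3) Fluctuations.* Let $W\le M\Theta+\Omega$ be the total shared work. Let $X_{r,z}$ be the load of light clients on resource $r$ in cell $z$. It is a sum of independent contributions in $[0,\beta]$, so its variance is at most $\beta\,\mathbb EX_{r,z}$. By Cauchy–Schwarz,

$$\sum_{r,z}\mathbb E|X_{r,z}-\mathbb EX_{r,z}|\le\sqrt{\frac{M(\Theta+2H)}h\,\beta W}\le2\delta(M\Theta+\Omega).$$

The expected overload is therefore at most $\Omega+12\Pi+6\delta(M\Theta+\Omega)$. Some outcome attains this bound, and $6\delta\le1$. ∎

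## V. Special Case: Single-Round Optimization

Let $I=1$, and normalize $T=1$. We reduce the search for drafts to a packing problem of bounded dimension.

### A. Packing Problem Formulation

A *template* for a site consists of:

- a site type and one of the scales, with horizon $1+2H$;
- a set $B$ of *reserved* pairs $(r,z)$, where $r$ is a non-preemptive resource and $z$ is a cell;
- capacities $b_{r,z}\ge h$ for all resources and cells, which are multiples of $\delta h$ and satisfy $\sum_{r,z}(b_{r,z}-h)\le33JM\delta$.

Let $Q$ be the number of cells divided by $\delta$. An *option* of a client for a template is a configuration of that site type together with a one-client draft satisfying the following conditions.

- The loads of each stage $o$ are multiples of $s_o/Q$ and do not exceed the capacities.
- On non-preemptive resources, blocks of several cells lie inside $B$, and one-cell blocks lie outside $B$.

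The *cost* of an option is the energy of its configuration. Its *vector* lists its loads divided by the capacities, followed by a 0/1 indicator of its use of each pair in $B$. We pad all vectors with zeros to a common dimension $d$.

The dimension, the number of templates, and the number of options per configuration are bounded by functions of $M,J,\kappa,\delta$.

A *packing* gives each site a template of its type. It gives each client a site and an option for that site's template, within the client limits. The packing problem is

$$\textbf{P2}:\quad\text{minimize the total cost, with vector sum at most }\mathbf 1\text{ at every site.}$$

### B. Solution Approach

We use Lenstra's theorem [24]: a mixed-integer linear program with $k$ integer variables and encoding length $n$ can be solved in time $f(k)\,n^{O(1)}$.

**Lemma 4 (Packing).** *If **P2** is feasible, one can find a packing with cost at most its optimum and vector sums at most $(1+\delta)\mathbf 1$, in time $f(M,J,\kappa,\delta)\,n^{O(1)}$.*

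*Proof.* Set $\theta=\delta/(4d+4)$. Call an option *big* if some coordinate exceeds $\theta$, and *small* otherwise. A site in a feasible packing holds at most $d/\theta$ big options. Round big vectors down to multiples of $\delta\theta/(2d)$. For at most $d/\theta$ options, this changes each coordinate of the sum by at most $\delta/2$.

A *class* is a template together with a rounded big vector. A *profile* $p$ is a template together with a multiset of its classes, whose vector sum $\mathbf v_p$ is at most $\mathbf 1$. The size $|p|$ of the multiset must be at most $d/\theta$ and at most the client limit $U_p$. The number of profiles is bounded.

Use an integer variable $y_p$ for the number of sites with profile $p$. Use nonnegative continuous variables to assign clients to big options, and to pairs of a small option and a profile with its template. Minimize cost subject to the following constraints.

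- The $y_p$ of each type sum to its number of sites.
- Each client is assigned a total of 1.
- Each class receives exactly the number of places that the chosen profiles provide for it.
- The small options assigned to $p$ have vector sum at most $y_p(\mathbf 1-\mathbf v_p)$ and total amount at most $y_p(U_p-|p|)$.

This relaxes **P2**. Solve it, create the sites, and divide the small assignments of each profile equally among its sites.

The continuous variables are now the edges of a bipartite multigraph, with clients on one side and classes and sites on the other. Every node has a degree constraint with an integer right-hand side. Every site also has $d$ load constraints. Call a site *active* while these are retained.

Repeatedly compute an optimal vertex, permanently fix its integral variables, and delete the load constraints of an active site with at most $2d+2$ fractional edges. We claim that such a site exists whenever some site is active.

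Suppose not, and let each fractional edge give half a token to each endpoint. A tight degree constraint containing a fractional edge contains at least two, so its node receives at least one token. Every active site receives more than $d+1$ tokens. There are thus more fractional variables than tight constraints containing them, which is impossible at a vertex.

Once no site is active, the constraint matrix is totally unimodular, so an optimal vertex is integral. The cost never increases. After a site's load constraints are deleted, its load grows by at most $(2d+2)\theta=\delta/2$ per coordinate. Finally, put the big options in the places of their classes and undo the rounding. ∎

> **Algorithm 1: Single-Round Optimization**
> 1. List all templates and options.
> 2. Compute a packing by Lemma 4.
> 3. At each site, combine the selected options into a draft and apply Lemma 1.

**Theorem 1 (Single Round).** *For $I=1$ and sufficiently small $\delta=\delta(M,J,\epsilon)$, Algorithm 1 is a $(1+\epsilon)$-approximation for **P1**. It runs in time $f(M,J,\kappa,\epsilon)\,n^{O(1)}$, where $n$ is the input length.*

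*Proof.* Consider one site of an optimal solution. Its clients satisfy $\sum_iw_i\le M$. At the scale given by Lemma 2, its schedule is a plan with $\Omega=0$ and $\Pi\le2JM\delta$. Lemma 3 gives a draft with overload at most $30JM\delta$.

Round the loads of each stage down to multiples of $s_o/Q$, and put the remainder in its first cell. This adds at most $\delta M$ to the overload. Set each capacity to $\max\{h,\text{load}\}$, rounded up to a multiple of $\delta h$. This rounding adds at most $2\delta M$ in total. Reserve the pairs occupied by non-preemptive blocks of several cells.

This defines a template, and by (D2) the clients' drafts are options whose vectors sum to at most $\mathbf 1$. Hence the optimum of **P2** is at most $E^*(T)$.

In the computed packing, each reserved pair is used at most once, because $1+\delta<2$. The options at a site therefore form a draft. Its overload is at most $\sum_{r,z}((1+\delta)b_{r,z}-h)=O(\delta)$, so Lemma 1 gives latency $1+O(\delta)$. The running time follows from Lemma 4. ∎

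A time lag is a private stage, which gives the following consequence.

**Corollary 1 (Shops with Time Lags).** *Makespan minimization has an efficient polynomial-time approximation scheme for job shops with boundedly many machines, boundedly many operations per job, and arbitrary minimum time lags. This holds with or without preemption, and includes the two-machine flow shop $F2\,|\,l_j\,|\,C_{\max}$.*

## VI. Joint Optimization over Any Number of Rounds

Treating all $I$ rounds as one would make the running time depend on $I$ through $f$. We now show that boundedly many rounds suffice.

### A. Bounded Overlap Is Near-Optimal

**Theorem 2 (Synchronization).** *There is a computable $K_0=K_0(M,J,\epsilon)$ with the following property. If the clients at a site can complete $I$ rounds in time $T$, then for every $K\ge K_0$ they can complete $K$ rounds in time $(1+\epsilon)KT/I$, using the same configurations.*

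The proof assembles a short schedule from random windows of the given one. There are two obstacles. A fast client may do all its rounds in a few windows, which the sample misses. Also, some of the arbitrarily many clients will be unlucky, and their missing rounds cannot be placed inside long non-preemptive stages. Steps 1 and 3 handle these obstacles.

*Proof.* Normalize $T=I$, so that $P_i\le1$ and $\sum_iw_i\le M$. Let $\Theta=1/\delta$. By repeating the schedule, assume that $\Theta$ divides $I$. Choose a scale by Lemma 2, and view the schedule as a plan.

*1) Spreading bursts.* Call client $i$ *fast* if $P_i\le\delta^2\sigma$, and *slow* otherwise. For a fast client, let $\Delta_{i\ell}$ be its progress in slot $\ell$. Define

$$n_{i\ell}=\lfloor\Delta_{i\ell}/P_i\rfloor,\qquad \mathbf u_\ell=\sum_{i\text{ fast}}n_{i\ell}\mathbf w_i\in[0,\sigma]^M.$$

Partition $[0,\sigma]^M$ into cubes of side $\delta\sigma$. Put two slots in the same group if their vectors $\mathbf u_\ell$ lie in the same cube and the same resources are claimed in both. There are at most $G$ groups. Call a group *rare* if it contains less than a $\delta/G$ fraction of the slots.

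Let $\bar n_{i\ell}$ be the average of $n_{i\ell'}$ over the group of $\ell$, or 0 if that group is rare. Since $\sum_\ell n_{i\ell}\le I$ and there are $I/\sigma$ slots,

$$\bar n_{i\ell}\le\sigma G/\delta\le1.$$

Let $d_iI$ be the sum of $n_{i\ell}$ over slots in rare groups, and set $d_i=0$ for slow clients. Rare groups contain at most a $\delta$ fraction of all slots, so

$$\sum_id_iw_i\le\delta M.\tag{4}$$

Draw independent Bernoulli variables $\chi_{i\ell}$ with means $\bar n_{i\ell}$. Replace the progress of fast client $i$ in slot $\ell$ by

$$\Delta_{i\ell}-n_{i\ell}P_i+\chi_{i\ell}P_i<2P_i\le\sigma,$$

made at constant speed. Its position modulo $P_i$ at each slot boundary is unchanged. Since its rounds are identical, its load in the slot changes by exactly $(\chi_{i\ell}-n_{i\ell})\mathbf w_i$.

Rule (C) is preserved. Indeed, if $\bar n_{i\ell}>0$, the client used all of its resources in some slot of the same group. None of these resources is therefore claimed in slot $\ell$.

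The new load on any resource in any slot has mean at most $(1+\delta)\sigma$. Its variance is at most

$$\sum_{i\text{ fast}}\bar n_{i\ell}\,w_{i,r}^2\le\delta^2\sigma\sum_{i\text{ fast}}\bar n_{i\ell}\,w_{i,r}\le\delta^2\sigma^2.$$

Its expected excess over $\sigma$ is thus at most $2\delta\sigma$.

*2) Sampling windows.* Cut $[0,I]$ into *windows* of length $\Theta$. In each window, keep only the rounds that lie entirely inside it. The number $y_i$ of rounds kept for client $i$ is at most $1/(\delta^3\sigma)=\mu/J$. For slow clients this follows from $P_i>\delta^2\sigma$, and for fast clients from Step 1. For a uniformly random window,

$$\mathbb Ey_i\ge\Theta(1-d_i)-2.\tag{5}$$

The *pattern* of a window is its set of claimed resource–slot pairs in the original schedule, with slots numbered from the start of the window. There are at most $\Gamma=2^{M\Theta/\sigma}$ patterns. Let $p_\tau$ be the fraction of windows with pattern $\tau$, and set

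$$R=\max\{\Gamma/\delta,\;8M\mu^2/\sigma\},\qquad K'=R(\Theta-3).$$

For each $\tau$, draw $\lceil Rp_\tau\rceil$ windows of that pattern uniformly and independently, with fresh variables $\chi$ for each draw. The number drawn is $R'\le(1+\delta)R$.

Let $Y_i$ be the total number of rounds of client $i$ in the drawn windows. By (5), its mean is at least $R(\Theta(1-d_i)-2)$. Its variance is at most $2R\mu^2$. Call the client *unlucky* if $Y_i<K'-R\Theta d_i$. Chebyshev's inequality gives

$$\Pr[i\text{ is unlucky}]\le2\mu^2/R\le\sigma/(4M)\le\delta.$$

At most $M/\sigma$ clients have a long stage. By a union bound for (a), and Markov's inequality for (b) and (c), each of the following fails with probability at most $1/4$:

- (a) No client with a long stage is unlucky.
- (b) The values $w_i$ of unlucky clients sum to at most $4\delta M$.
- (c) The drawn windows have total slot overload at most $8\delta M\Theta R'$.

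Fix an outcome satisfying all three.

*3) Repairing slow clients.* Let $i$ be slow and unlucky. For each pattern, find an original window of that pattern in which $i$ has the most complete rounds. Use those rounds of $i$, in place of its current ones, in every drawn window of that pattern.

By (a), the client has only short stages. They avoid the claimed slots because the patterns agree, so (C) is preserved. A maximum is at least an average, so by (5) the client now has at least $R(\Theta-2)\ge K'$ rounds.

Delete surplus rounds so that no client has more than $K'$ in total. Every slow client then has exactly $K'$. By (b), the repairs add at most $4\delta MK'$ to the slot overload. By (3), the total penalty over all windows is at most $2JM\delta K'$.

*4) Scheduling.* Each drawn window is a plan with at most $\mu$ stages per client. Apply Lemmas 3 and 1 to each window and concatenate the resulting schedules. This is valid because each contains only complete rounds. The total length is $(1+O(\delta))R\Theta$.

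Only fast clients can still lack rounds. An unlucky one lacks at most $K'$, and any other lacks at most $R\Theta d_i$. By (b) and (4), the missing rounds have total shared work $O(\delta)R\Theta$. Their duration is at most $K'\delta^2\sigma$ per client. By (1), they can be appended in time $O(\delta)R\Theta$.

Thus $K'=(1-3\delta)R\Theta$ rounds take time $(1+O(\delta))K'$. Let $K_{\max}$ be the largest value of $K'$ over the $1/\delta$ scales, and set $K_0=K_{\max}/\delta$. For $K\ge K_0$, repeating the schedule $\lceil K/K'\rceil$ times completes $K$ rounds in time $(1+O(\delta))K$. Choosing $\delta$ small enough finishes the proof. ∎

### B. The Approximation Scheme

> **Algorithm 2: Multi-Round Optimization**
> 1. Set $\eta=\epsilon/7$ and $K=K_0(M,J,\eta)$.
> 2. If $I\le K/\eta$, treat all $I$ rounds as one and return the output of Algorithm 1.
> 3. Otherwise, treat $K$ rounds as one, keeping the configurations' costs. Run Algorithm 1 with accuracy $\eta$ and deadline $(1+\eta)KT/I$.
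> 4. Repeat its schedule $\lceil I/K\rceil$ times, omitting surplus rounds.

**Theorem 3 (Main Result).** *For $0<\epsilon\le1$, Algorithm 2 is a deterministic $(1+\epsilon)$-approximation for **P1**. It runs in time $f(M,J,\kappa,\epsilon)\,n^{O(1)}$ with an absolute exponent, even when $I$ is written in binary. It outputs one schedule and a repetition count.*

*Proof.* In both cases, the merged round has boundedly many stages, so Theorem 1 gives the running time. It also settles the first case.

In the second case, apply Theorem 2 at every site of an optimal solution. The same configurations and sites meet the deadline in Step 3, so the computed energy is at most $E^*(T)$. The latency is at most

$$\Big(\frac IK+1\Big)(1+\eta)^2\,\frac{KT}I\le(1+\eta)^3T\le(1+\epsilon)T.\qquad∎$$

**Unequal round counts.** The scheme extends to counts $I_i\in[I,\Lambda I]$ for fixed $\Lambda$. Round them up to multiples of $q=\max\{1,\lfloor\delta I\rfloor\}$, keeping the true energy costs. By (1), the extra rounds can be appended in time $\delta(M+1)T$. Each client then has $q$ merged rounds, each with at most $J(2\Lambda/\delta+1)$ stages, and Theorem 3 applies.

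### C. Necessity of the Assumptions

The following known results apply already to latency minimization with $I=1$.

- The problem is strongly NP-hard with one server and five stages [14], [4, Thm. 2]. Hence the running time cannot be polynomial in $1/\epsilon$ unless P = NP.
- With $\kappa$ unbounded and $M=J=1$, it contains unrelated-machine scheduling, where ratios below $3/2$ are NP-hard [15].
- With $M$ unbounded, one site, and bounded $J$, it contains job shops for which ratios below $5/4$ are NP-hard [16].
- With $J$ unbounded and one site, there is no approximation scheme for two non-preemptive or three preemptive resources, unless NP has quasi-polynomial algorithms [9].

The last result also shows that Theorem 3 cannot extend to rounds whose durations vary arbitrarily.

## VII. Arbitrarily Heterogeneous Servers

We now allow every site to have its own type.

**Theorem 4 (Unrelated Sites).** *For arbitrary $\kappa$, **P1** has a polynomial-time $(M+1)$-approximation if all resources are preemptive, and an $(M+2)$-approximation in general. The schedule is specified by a priority order at each site.*

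*Proof.* Discard configurations with total duration above $T$. Let $W_{ic}$ be the shared work of client $i$ over all rounds in configuration $c$. Use a variable $x_{icv}\ge0$ for each compatible site $v$, whose client limit is $U_v$. Minimize energy subject to

$$\sum_{c,v}x_{icv}=1,\qquad \sum_{i,c}W_{ic}x_{icv}\le MT,\qquad \sum_{i,c}x_{icv}\le U_v.\tag{6}$$

This linear program relaxes **P1**.

Round it as in [23]. At each site, sort the assignments by nonincreasing work and pour them, in order, into unit buckets. At most $U_v$ buckets are used, and all but the last are full. The result is a fractional matching of clients to buckets. Its support contains an integral matching that covers all clients and has no greater energy.

The client matched to bucket $k+1$ has work at most the fractional work in bucket $k$. Hence the clients outside the first bucket have total work at most $MT$.

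Schedule greedily by a fixed priority order, with the first bucket's client last. With preemption, a client waits only while a client of higher priority is served. Those clients have total work at most $MT$, so every client finishes by $(M+1)T$. In general, the total work at the site is at most $(M+1)T$, and (1) gives latency $(M+2)T$. ∎

The problem SL-Makespan of [4] has one preemptive resource per site, client limits, and integer durations. Binary search for the least integer $T$ making (6) feasible therefore gives a **2-approximation** for it, in place of 5. Any smaller constant would improve on the ratio 2 of Lenstra, Shmoys, and Tardos for unrelated machines [15].

## VIII. Conclusion

We have shown that splitting, resource control, server association, and scheduling in SFL can be optimized together to any fixed accuracy, over any number of overlapping rounds. The proof reduces a long schedule to boundedly many rounds, and those rounds to a packing problem of bounded dimension. For arbitrarily heterogeneous servers, one linear program and a priority rule give ratio 2.

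These are worst-case results, and we report no simulations. The functions $f$ and $K_0$ from our proofs are far too large for direct use. It remains open whether $K_0$ can be polynomial in $1/\epsilon$, and whether the scheme extends to round counts with unbounded ratios.
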